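\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exmp}[theorem]{Example}
\newtheorem{alg}[theorem]{Algorithm}
\numberwithin{equation}{section}

\def\mE{\mathcal{E}}
\def\mF{\mathcal{F}}
\def\mG{\mathcal{G}}
\def\mW{\mathcal{W}}
\def\mX{\mathcal{X}}
\def\mY{\mathcal{Y}}
\def\bbC{\mathbb{C}}
\def\bbF{\mathbb{F}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title{Rank Preserving Tensor Compressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{15A69, 05B35}
\keywords{tensor, rank, decomposition, compression, reshaping, matroid union}

\begin{abstract}
Algebraic methods decompose a generic low rank tensor by solving a small
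core problem and then some linear systems. We ask how small the core can be
for an arbitrary tensor. A compression to dimension
$p_1\times\cdots\times p_m$ is said to have size $\sum_j(p_j-1)$.
We prove that a tensor of any order has rank at most $r$ if and only if
all its compressions of size at most $2r$ do.
A tensor of rank $r$ keeps its rank in a compression of size at most $2r-2$,
and keeps its whole set of rank decompositions in one of size at most $3r-3$.
The three bounds hold over every infinite field and are sharp for every $r$.
\end{abstract}

\maketitle

\section{Introduction}

Let $\bbF$ be an infinite field, such as $\mathbb{R}$ or $\bbC$,
and let $\mF\in\bbF^{n_1\times\cdots\times n_m}$ be a tensor of order $m\ge2$.
Its rank is the least $r$ for which one can write
\begin{equation}\label{eq:dec}
\mF=\sum_{s=1}^r u^{s,1}\otimes\cdots\otimes u^{s,m},
\qquad u^{s,j}\in\bbF^{n_j}.
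\end{equation}
A shortest such sum, viewed as a set of rank-$1$ tensors,
is a \emph{rank decomposition}.
Surjective linear maps $L_j:\bbF^{n_j}\to\bbF^{p_j}$, with $p_j\ge1$,
give a \emph{compression}
\[
L\mF\coloneqq(L_1\otimes\cdots\otimes L_m)\mF
\ \in\ \bbF^{p_1\times\cdots\times p_m}.
\]
Taking a subtensor, combining slices and fixing an index are all compressions.
None of them can raise the rank.
We define the \emph{size} of a tensor of dimension
$p_1\times\cdots\times p_m$ to be
\[
(p_1-1)+\cdots+(p_m-1).
\]
Modes of dimension one do not count. A tensor of size $b$ has at most $b$
other modes and at most $2^b$ entries.

Algebraic decomposition methods depend on such reductions.
The generalized eigenvalue method \cite{LRA93} solves its only nonlinear
problem on an $r\times r\times2$ subtensor, which has size $2r-1$.
The generating polynomial method of Nie, Wang and Zheng \cite{NWZ} keeps
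$r$ indices of the first mode, diagonalizes one generic combination of the
generating matrices, and gets the remaining factors from linear systems.
For high orders, they also reshape the tensor to order three
and try to split the computed factors.
These steps are justified in \cite{NWZ} for generic tensors whose rank is
small compared with the dimensions. For other tensors they can fail.
This raises the following question.

\begin{quote}
\emph{Does every tensor of rank $r$ have a compression of size about $2r$
that determines its rank? How large must a compression be for each of its
rank decompositions to extend to the given tensor by linear algebra?}
\end{quote}

For matrices, the rank is at most $r$ exactly when this is true of all
$(r+1)\times(r+1)$ submatrices, and these have size $2r$.
For tensors, it is well known that each dimension can be cut to $r+1$
\cite[Lemma~2.3]{DK14}. Karam \cite{Kar22} showed that this can be done
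with subtensors. The resulting size $mr$ grows with the order.
For border rank, Draisma and Kuttler \cite[Theorem~2.1]{DK14} proved that
contractions to a bounded number of modes suffice. Their proof is by
Noetherianity and gives no explicit bound. It does not cover the rank,
which is not a closed condition.
The case $r=1$ is known in quantum information: an entangled state can be
projected locally to an entangled state of two parties \cite{GG17,PR92}.
Under Kruskal type hypotheses \cite{Kru77}, decompositions are known to survive
random compression \cite{SK12} and reshaping \cite{COV17}.
We refer to \cite{PTC13} for algorithms based on reshaping, and to \cite{BSV21}
for worst case algorithms for tensors of constant rank.
To our knowledge, the best size for an arbitrary tensor has not been studied.

\subsection*{Contributions}

We answer the question with no assumption on the tensor, its order or
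its dimensions.
\begin{enumerate}
\item[(i)] A tensor has rank at most $r$ if and only if all its compressions
of size at most $2r$ have rank at most $r$ (Theorem~\ref{thm:test}).
\item[(ii)] A tensor of rank $r\ge1$ has a compression of rank $r$
and size at most $2r-2$ (Theorem~\ref{thm:compress}).
\item[(iii)] It has a compression of size at most $3r-3$ that induces a
bijection between rank decompositions (Theorem~\ref{thm:compress}).
The inverse bijection is computed by $m$ linear systems.
\end{enumerate}
Each bound is attained for every $r\ge1$. The dimensions $p_j$ depend on the
tensor. Over $\bbC$, the maps $L_j$ can be taken generic.

Thus the bound $2r$ from matrices is valid in every order.
For $m=3$, statement (i) reduces the test for rank at most $r$ to dimensions with
$p_1+p_2+p_3\le2r+3$, in place of $3r+3$.
Statement (iii) implies that every tensor of rank $r\ge2$ has a reshaping of order
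at most $3r-3$ for which the splitting step of \cite{NWZ} always succeeds.

The main tool is a bound for linear relations among rank-$1$ tensors.
It is a relative form of a bound of Lovitz and Petrov \cite{LP23}.
We prove it by the substitution method \cite{BCS97} together with
the matroid union theorem. That combination is used for two modes in
\cite{Add26}, in a study of direct sums.

Section~\ref{sec:pre} collects standard facts, and Section~\ref{sec:rel}
proves the bound on relations.
Section~\ref{sec:dec} proves (ii) and (iii), with the resulting algorithm
and the application to reshaping. Section~\ref{sec:test} proves (i).
Sharpness is shown in Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes.

\section{Preliminary}\label{sec:pre}

\subsection*{Notation}

We write $[r]=\{1,\ldots,r\}$ and regard $\mF$ as an element of
$V_1\otimes\cdots\otimes V_m$, where $\dim V_j=n_j\ge1$.
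Rank-$1$ tensors are nonzero, and the zero tensor has rank $0$.
If $n_i\ge2$ and $0\ne w\in V_i$, then $\pi_w$ denotes the quotient map
$V_i\to V_i/\bbF w$, and also the compression that applies it in mode $i$.
This compression lowers the size by one.
A subset of $V_i$ is \emph{thin} if it lies in a finite union of proper subspaces.
Since $\bbF$ is infinite, $V_i$ is not thin.

Consider a finite family of rank-$1$ tensors
$\mX_s=u^{s,1}\otimes\cdots\otimes u^{s,m}$, $s\in T$.
For $S\subseteq T$, put
\[
\mX(S)\coloneqq\sum_{s\in S}\mX_s,\qquad
U_j(S)\coloneqq\operatorname{span}\{u^{s,j}:s\in S\}.
\]
We say that $S$ is \emph{$i$-full} if $U_i(S)=V_i$.
For $S\neq\emptyset$ and $J\subseteq[m]$, put
\[
d_J(S)\coloneqq\sum_{j\in J}\big(\dim U_j(S)-1\big),\qquad
d(S)\coloneqq d_{[m]}(S).
\]
These functions vanish on singletons. Whenever $S\cap S'\ne\emptyset$,
\begin{equation}\label{eq:submod}
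d_J(S\cup S')-d_J(S')\le d_J(S)-d_J(S\cap S').
\end{equation}

\subsection{Rank decompositions}

The next two lemmas are standard.

\begin{lemma}\label{lem:basic}
Let $\mF=\mX(A)$ be a rank decomposition.
\begin{enumerate}
\item[(a)] For $S\subseteq A$, the tensor $\mX(S)$ has rank $|S|$.
\item[(b)] For each $j$, the tensors $\bigotimes_{i\ne j}u^{s,i}$, $s\in A$,
are linearly independent.
\item[(c)] The subspaces $U_j(A)$ depend only on $\mF$.
\end{enumerate}
\end{lemma}
\begin{proof}
A shorter expression for $\mX(S)$ would give one for $\mF$.
A linear dependence in (b) would let us absorb one term into the others
by changing their $j$th factors. By (b), the space $U_j(A)$ is the image
of the flattening of $\mF$ that separates mode $j$ from the rest.
\end{proof}

\begin{lemma}\label{lem:lift}
Suppose $\rank L\mF=\rank\mF=r$. Then $L$ maps rank decompositions of $\mF$
injectively to rank decompositions of $L\mF$.
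If $\sum_s y^{s,1}\otimes\cdots\otimes y^{s,m}$ is the image of one of them,
then factors $u^{s,j}$ for it are given by the unique solutions of the
$m$ linear systems
\begin{equation}\label{eq:lift}
\sum_{s=1}^r y^{s,1}\otimes\cdots\otimes u^{s,j}\otimes\cdots\otimes y^{s,m}
=(L_1\otimes\cdots\otimes\mathrm{id}_{V_j}\otimes\cdots\otimes L_m)\mF,
\quad j\in[m].
\end{equation}
\end{lemma}
\begin{proof}
The image of a rank decomposition has at most $r$ nonzero terms, so it is a rank
decomposition. Rescale the factors of each term so that $L_ju^{s,j}=y^{s,j}$.
Then \eqref{eq:lift} holds. Its solution is unique by Lemma~\ref{lem:basic}(b),
applied to $L\mF$.
\end{proof}

\begin{definition}
A compression $L$ is \emph{faithful} for $\mF$ if $\rank L\mF=\rank\mF$
and every rank decomposition of $L\mF$ is the image of one of $\mF$.
\end{definition}

A faithful compression therefore induces a bijection between rank decompositions.
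In particular, it preserves uniqueness.
A composition of faithful compressions is faithful.

\subsection{Generic compressions}

We shall lower the size one step at a time. Over $\bbC$, this yields
statements about generic maps. Fix $\mF$ and $p=(p_1,\ldots,p_m)$.
The conditions ``$\rank L\mF>r$'', ``$\rank L\mF=r$'' and
``$L$ is faithful for $\mF$'' are first order conditions on the entries of
the $L_j$. By Chevalley's theorem, they define constructible sets.

\begin{lemma}\label{lem:generic}
Let $\bbF=\bbC$, and let $\mathtt P$ be a constructible property of compressions
that holds for all invertible $L$. Suppose that whenever $L$ has $\mathtt P$
and size greater than $b$, there is a mode $i$ with $p_i\ge2$ such that
$ML$ has $\mathtt P$ for generic $M\in\bbC^{(p_i-1)\times p_i}$ acting in mode $i$.
Then there is a $p$ of size at most $b$ for which a generic $L$ has $\mathtt P$.
\end{lemma}
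\begin{proof}
For each $p$, either $\mathtt P$ or its negation holds generically.
Take $p$ of least size for which $\mathtt P$ holds generically.
For each $i$ with $p_i\ge2$, the map $(L,M)\mapsto ML$ is dominant,
so $ML$ fails $\mathtt P$ for generic $(L,M)$.
Hence some $L$ has $\mathtt P$ while $ML$ fails it for every such $i$
and generic $M$. The size of this $L$ is at most $b$.
\end{proof}

\subsection{Matroid union}

We use the following theorem of Edmonds and Nash-Williams.

\begin{theorem}[{\cite[Chapter~42]{Sch03}}]\label{thm:union}
Let $\rho_1,\ldots,\rho_m$ be the rank functions of matroids on one finite set.
The unions $S_1\cup\cdots\cup S_m$, with $S_j$ independent in the $j$th matroid,
are the independent sets of a matroid. In this matroid, a set $S$ has rank
\[
\min_{Z\subseteq S}\Big(|S\setminus Z|+\sum_{j=1}^m\rho_j(Z)\Big).
\]
\end{theorem}

\section{Irreducible Relations}\label{sec:rel}

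When a compression lowers the rank or creates a new decomposition,
two sums of rank-$1$ tensors become equal. We now study such equalities.

\begin{definition}
A \emph{relation} is a pair $(A,B)$ of disjoint label sets with $\mX(A)=\mX(B)$.
It is \emph{irreducible} if $A\cup B\ne\emptyset$ and the only relations
$(A',B')$ with $A'\subseteq A$, $B'\subseteq B$ are
$(\emptyset,\emptyset)$ and $(A,B)$.
\end{definition}

Every relation is a disjoint union of irreducible ones.
Suppose the terms of $A$ outside a subset $Q$ add many dimensions.
The next theorem uses these dimensions to remove terms from both sides,
while leaving the terms of $Q$ unchanged.

\begin{theorem}\label{thm:key}
Let $(A,B)$ be an irreducible relation and let $\emptyset\ne Q\subseteq A$.
There are sets $Q\subseteq R\subseteq A$, $B_0\subseteq B$ and
$S_1,\ldots,S_m\subseteq A\cup B$ with
\[
U_j(A\cup B)=U_j(R)\oplus U_j(S_j),\qquad j\in[m],
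\]
such that the following holds. If $P_j$ is the projection onto $U_j(R)$
along $U_j(S_j)$ and $P=P_1\otimes\cdots\otimes P_m$, then
\begin{equation}\label{eq:key}
\mX(R)=\sum_{s\in B_0}P\mX_s,\qquad
|B_0|\le|B|+|A\setminus Q|-\big(d(A)-d(Q)\big).
\end{equation}
Moreover, $R=A$ only if $d(A)-d(Q)\le|A\setminus Q|$.
\end{theorem}
\begin{proof}
Put $T=A\cup B$ and $h(S)=d(S)-|S|$.
Let $\emptyset\ne R\subseteq T$. Call $S\subseteq T\setminus R$
\emph{removable over $R$} if it is a disjoint union of sets $S_1,\ldots,S_m$
such that the vectors $u^{s,j}$, $s\in S_j$, are linearly independent modulo $U_j(R)$.
In that case, for each $j$, some linear map fixes $U_j(R)$ pointwise and
vanishes on $U_j(S_j)$. The tensor product of these maps fixes the terms
labelled by $R$ and annihilates those labelled by $S$.

By Theorem~\ref{thm:union}, the removable sets over $R$ are the
independent sets of a matroid on $T\setminus R$, with rank function
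\begin{equation}\label{eq:nu}
\nu_R(S)=|S|+\min_{Z\subseteq S}\big(h(R\cup Z)-h(R)\big).
\end{equation}
So $S$ is removable over $R$ if and only if $h(R\cup Z)\ge h(R)$
for all $Z\subseteq S$.

Let $R'$ minimize $h$ among the nonempty subsets of $T$.
Then $T\setminus R'$ is removable over $R'$.
Applying the corresponding maps to $\mX(A)=\mX(B)$ shows that
$(A\cap R',B\cap R')$ is a relation. Irreducibility gives $R'=T$.
Thus $T$ minimizes $h$, and \eqref{eq:nu} yields
\[
\nu_R(T\setminus R)=d(T)-d(R)
\qquad\text{for all }\emptyset\ne R\subseteq T.
\]

Now let $R$ minimize $h$ subject to $Q\subseteq R\subseteq A$.
Then $A\setminus R$ is removable over $R$. Extend it to a removable set
$S=S_1\cup\cdots\cup S_m$ with $|S|=d(T)-d(R)$.
Since $|S_j|\le\dim U_j(T)-\dim U_j(R)$ for each $j$,
all these inequalities are equalities. This gives the direct sums.
Put $B_0=B\setminus S$. Applying $P$ to the relation gives the identity
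in \eqref{eq:key}. The bound on $|B_0|$ follows from
\[
|S\cap B|=d(T)-d(R)-|A\setminus R|\ \ge\ h(A)-h(R)\ \ge\ h(A)-h(Q).
\]
Finally, $R=A$ implies $h(A)\le h(Q)$, which is the last assertion.
\end{proof}

The proof shows that $T$ is the only minimizer of $h$.
Comparing $T$ with a singleton gives $d(T)\le|T|-2$,
which follows also from \cite[Corollary~10]{LP23}.
We need the version relative to $Q$, and the projections that come with it.
When the spaces $U_j(R)$ are lines, $P$ is given by a product of linear forms.
This product is a generating polynomial, in the sense of \cite{NWZ},
for each removed term.

\begin{cor}\label{cor:key}
Let $(A,B)$ be an irreducible relation and let $\emptyset\ne Q\subseteq A$.
\begin{enumerate}
\item[(a)] Suppose $|B|<|A|$ and $\rank\mX(S)=|S|$ for all $S\subsetneq A$.
If $Q\ne A$, then $d(A)-d(Q)\le2|A\setminus Q|-1$.
\item[(b)] Suppose $|B|=|A|=\rank\mX(A)$. Then $d(A)-d(Q)\le2|A\setminus Q|$.
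If equality holds, then $R=Q$ and $|B_0|=|Q|$ in Theorem~\ref{thm:key}.
\end{enumerate}
\end{cor}
\begin{proof}
Whenever $\rank\mX(R)=|R|$, formula \eqref{eq:key} gives
\[
|Q|\le|R|\le|B_0|\le|B|+|A\setminus Q|-\big(d(A)-d(Q)\big).
\]
This proves (b), and it proves (a) if $R\ne A$. If $R=A$ in (a), then
$d(A)-d(Q)\le|A\setminus Q|\le2|A\setminus Q|-1$.
\end{proof}

Bounds of this kind can be added up over overlapping sets.
Fix a family labelled by $[r]$, a set $J\subseteq[m]$ and weights
$c_1,\ldots,c_r\ge0$. Write $c(S)=\sum_{s\in S}c_s$.

\begin{definition}
A nonempty set $A\subseteq[r]$ is a \emph{cluster} for $(J,c)$ if
\[
d_J(A)-d_J(Q)\le c(A\setminus Q)
\qquad\text{for all }\emptyset\ne Q\subseteq A.
\]
\end{definition}

\begin{lemma}\label{lem:cluster}
The maximal clusters form a partition of $[r]$.
\end{lemma}
\begin{proof}
Singletons are clusters. So it suffices to show that the union of two
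intersecting clusters $A,A'$ is a cluster.
Let $\emptyset\ne Q\subseteq A\cup A'$. We may assume that $Q$ meets $A$.
Then $Q\cup A$ meets $A'$, and \eqref{eq:submod} gives
\begin{align*}
d_J(Q\cup A)-d_J(Q)&\le c(A\setminus Q),\\
d_J(A\cup A')-d_J(Q\cup A)&\le c\big(A'\setminus(Q\cup A)\big).
\end{align*}
The sum of these is the required inequality.
\end{proof}

\section{Compressions of rank decompositions}\label{sec:dec}

Let $\mF=\mX([r])$ be a rank decomposition and let $n_i\ge2$.
A vector $w\in V_i$ is \emph{general} for this decomposition if it lies in none
of the proper subspaces among the $U_i(S)$, $S\subseteq[r]$.
The other vectors form a thin set. For general $w$, the tensors $\pi_w\mX_s$
are nonzero. Let $d'$ denote the function $d$ for this new family. Then
\begin{equation}\label{eq:dprime}
d'(S)=\begin{cases}d(S)-1&\text{if $S$ is $i$-full},\\
d(S)&\text{otherwise}.\end{cases}
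\end{equation}
If $S$ is not $i$-full, then $\pi_w$ is injective on $U_i(S)$.

\begin{lemma}\label{lem:alt}
Let $w\in V_i$ be general.
\begin{enumerate}
\item[(a)] If $\rank\pi_w\mF<r$, there is an $i$-full set $A\subseteq[r]$
with $d(A)-d(Q)\le2|A\setminus Q|$ for all $\emptyset\ne Q\subseteq A$.
\item[(b)] Suppose $\rank\pi_w\mF=r$, and let $\sum_s\mY_s$ be a rank
decomposition of $\pi_w\mF$. Split the identity $\sum_s\pi_w\mX_s=\sum_s\mY_s$
into irreducible relations. Each of them, say $\pi_w\mX(A)=\mY(B)$, has
$|A|=|B|$ and the same factor spans on its two sides. It satisfies
\[
d'(A)-d'(Q)\le2|A\setminus Q|\qquad\text{for all }\emptyset\ne Q\subseteq A.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Choose $A$ minimal with $\rank\pi_w\mX(A)<|A|$.
Let $\mY(B)$ be a rank decomposition of $\pi_w\mX(A)$, possibly empty.
Suppose this relation splits into two nontrivial relations.
One of them, say $(A',B')$, has $|B'|<|A'|$, so $A'=A$ by minimality.
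The other one says that a nonempty subsum of $\mY(B)$ vanishes, which is impossible.
Hence the relation is irreducible.

The map $\pi_w$ lowers the rank of $\mX(A)$, so it is not injective on $U_i(A)$.
Thus $A$ is $i$-full. For $Q\ne A$, Corollary~\ref{cor:key}(a) and
\eqref{eq:dprime} give
$d(A)-d(Q)\le d'(A)-d'(Q)+1\le2|A\setminus Q|$.

(b) By Lemma~\ref{lem:basic}(a), the two sides of each piece are rank
decompositions of one tensor. Now apply Lemma~\ref{lem:basic}(c) and
Corollary~\ref{cor:key}(b).
\end{proof}

\begin{theorem}\label{thm:compress}
Let $\mF$ be a tensor of rank $r\ge1$.
\begin{enumerate}
\item[(a)] Some compression of $\mF$ of size at most $2r-2$ has rank $r$.
\item[(b)] Some compression of size at most $3r-3$ is faithful for $\mF$.
\end{enumerate}
If $\bbF=\bbC$, then in each case the dimensions $p_j$ can be chosen so that
generic maps $L_j$ have the stated property.
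\end{theorem}
\begin{proof}
Put $\kappa=2$ for (a) and $\kappa=3$ for (b).
Suppose the size of $\mF$ exceeds $\kappa(r-1)$.
Fix a rank decomposition, and let $C_1,\ldots,C_q$ be its maximal clusters
for $J=[m]$ and the constant weights $c_s=\kappa$.
Taking a singleton for $Q$ gives $d(C_a)\le\kappa(|C_a|-1)$. Hence
\[
\sum_{j=1}^m\sum_{a=1}^q\big(\dim U_j(C_a)-1\big)
\le\kappa(r-1)<\sum_{j=1}^m(n_j-1).
\]
So there is a mode $i$ for which no cluster is $i$-full.
In particular $n_i\ge2$. Let $w\in V_i$ be general.
The set $A$ of Lemma~\ref{lem:alt}(a) would be an $i$-full cluster.
Therefore $\rank\pi_w\mF=r$.

Now let $\kappa=3$, and take any rank decomposition of $\pi_w\mF$.
Each irreducible piece $(A,B)$ in Lemma~\ref{lem:alt}(b) satisfies
\[
d(A)-d(Q)\le2|A\setminus Q|+1\le3|A\setminus Q|
\qquad\text{for }\emptyset\ne Q\subsetneq A.
\]
Thus $A$ is a cluster, and $\pi_w$ is injective on $U_i(A)$.
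The $i$th factors of the terms in $B$ lie in $\pi_wU_i(A)$.
Their preimages in $U_i(A)$ turn $\mY(B)$ into a decomposition of $\mX(A)$.
Doing this for all pieces lifts the given decomposition to $\mF$.
So $\pi_w$ is faithful.

In both cases, we repeat this step until the size is at most $\kappa(r-1)$.
Each step works for all $w$ outside a thin set, so the last assertion follows
from Lemma~\ref{lem:generic}.
\end{proof}

\subsection{An algorithm for lifting decompositions}

Theorem~\ref{thm:compress}(b) extends the scheme of \cite{NWZ},
a nonlinear core problem followed by linear systems, to all complex tensors.

\begin{alg}\label{alg:lift}
(Decomposition from a small core.)
\begin{itemize}
\item[Input:] A tensor $\mF\in\bbC^{n_1\times\cdots\times n_m}$ of rank $r\ge1$.
\item[Step~1] Choose generic matrices $G_j\in\bbC^{n_j\times n_j}$.
Run Steps 2--4 for each $p$ with $1\le p_j\le n_j$ and size at most $3r-3$.
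\item[Step~2] Let $L_j$ consist of the first $p_j$ rows of $G_j$.
Compute any rank decomposition of $L\mF$.
\item[Step~3] If it has $r$ terms, solve the linear systems \eqref{eq:lift}.
\item[Step~4] If they are consistent and their solutions satisfy
\eqref{eq:dec}, stop.
\item[Output:] A rank decomposition of $\mF$.
\end{itemize}
\end{alg}

\begin{theorem}
For every input, Algorithm~\ref{alg:lift} stops with a rank decomposition,
whichever decompositions are selected in Step~2.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:compress}(b), the map $L$ is faithful for at least one $p$.
For that $p$, Lemma~\ref{lem:lift} shows that Steps 3 and 4 succeed.
\end{proof}

The core problem in Step~2 can still be hard. However, it has at most $r(3r-2)$
parameters after scaling, whatever the order and the dimensions of $\mF$ are.

\subsection{Rank decompositions via reshaping}

A partition $[m]=I_1\cup\cdots\cup I_q$, with $q\ge2$, reshapes $\mF$ to a tensor
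$\widehat{\mF}$ of order $q$ whose $a$th space is $\bigotimes_{j\in I_a}V_j$.
We say that the reshaping \emph{separates} a set $K\subseteq[m]$
if each $I_a$ contains at most one element of $K$.

\begin{theorem}\label{thm:reshape}
Let $\mF$ have rank $r\ge1$. There are sets $K,K'\subseteq[m]$ with
$|K|\le2r-2$ and $|K'|\le3r-3$ such that:
\begin{enumerate}
\item[(a)] every reshaping that separates $K$ has rank $r$;
\item[(b)] if a reshaping separates $K'$, then every rank decomposition of
$\widehat{\mF}$ is a reshaped rank decomposition of $\mF$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $L$ from Theorem~\ref{thm:compress}(a) and let $K=\{j:p_j\ge2\}$.
The maps $\bigotimes_{j\in I_a}L_j$ define a compression $\widehat L$ of
$\widehat{\mF}$. If $K$ is separated, then $\widehat L\widehat{\mF}$ is $L\mF$,
up to modes of dimension one and the order of the modes.
Thus $r=\rank L\mF\le\rank\widehat{\mF}\le r$.

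Define $K'$ in the same way from a faithful $L$.
The image under $\widehat L$ of a rank decomposition of $\widehat{\mF}$
is a rank decomposition of $L\mF$. So it is also the image of a reshaped
rank decomposition of $\mF$. These two decompositions of $\widehat{\mF}$
coincide, by the injectivity in Lemma~\ref{lem:lift}.
\end{proof}

\section{Testing the rank by compressions}\label{sec:test}

The following is our main result.

\begin{theorem}\label{thm:test}
Let $r\ge0$. A tensor $\mF$ has rank at most $r$ if and only if every compression
of $\mF$ of size at most $2r$ has rank at most $r$.
If $\bbF=\bbC$ and $\rank\mF>r$, then there is a $p$ of size at most $2r$
such that $\rank L\mF>r$ for generic maps $L_j\in\bbC^{p_j\times n_j}$.
\end{theorem}

When $\rank\mF=r+1$, this is Theorem~\ref{thm:compress}(a).
The general case does not reduce to it, because the rank can skip values
under compression. For instance, the outer product of two $n\times n$ identity
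matrices has rank $n^2$, while each compression of smaller size has rank
at most $n^2-n$. We need the following one step statement.

\begin{prop}\label{prop:step}
Let $\mF$ have size at least $2r+1$. Suppose that for every $i$ with $n_i\ge2$,
the set
\[
\Omega_i=\{0\ne w\in V_i:\ \rank\pi_w\mF\le r\}
\]
is not thin. Then $\rank\mF\le r$.
\end{prop}

The idea is to decompose $\pi_v\mF$ for infinitely many vectors $v$ in one mode,
and to make the factors in the other modes independent of $v$, one mode at a time.

\begin{proof}
We may take $r$ to be the least integer for which none of the $\Omega_i$ is thin.
Then there is a mode $k$ such that the vectors $v\in V_k$ with
$\rank\pi_v\mF\le r-1$ form a thin set.
Hence infinitely many pairwise nonproportional $v\in V_k$ satisfy
$\rank\pi_v\mF=r$.

\smallskip\noindent
\emph{Step 1: an extremal choice of decompositions.}
Consider an infinite set $N$ of pairwise nonproportional such vectors,
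together with a labelled rank decomposition
\begin{equation}\label{eq:family}
\pi_v\mF=\sum_{s=1}^r\mX^v_s\qquad\text{for each }v\in N.
\end{equation}
For $j\ne k$, call the pair $(s,j)$ \emph{fixed} if the line spanned by the $j$th
factor of $\mX_s^v$ is the same for all $v\in N$.
Let $f_j$ be the number of fixed pairs in mode $j$.
Choose $N$ and the decompositions so that $(f_j)_{j\ne k}$ is
lexicographically largest.
To \emph{shrink} $N$ will mean to replace it by an infinite subset.
By maximality, shrinking does not change the set of fixed pairs.

Suppose all pairs are fixed. Let $\Lambda\subseteq V'\coloneqq\bigotimes_{j\ne k}V_j$
be the span of the $r$ products of the fixed factors.
The image of $\mF$ in $V_k\otimes(V'/\Lambda)$ is annihilated by $\pi_v$,
so it lies in $v\otimes(V'/\Lambda)$, for every $v\in N$. It is therefore zero.
Thus $\mF\in V_k\otimes\Lambda$ and $\rank\mF\le r$, as desired.

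Otherwise, let $l\ne k$ be the first mode with $f_l<r$,
and let $(t,l)$ be a pair that is not fixed. Note that $n_l\ge2$.
We show that this leads to a contradiction.

\smallskip\noindent
\emph{Step 2: one set of terms for each mode.}
Write $U_j^v(S)$ for the factor spans of \eqref{eq:family}, and put
\[
\overline U(S)=\sum_{v\in N}U_l^v(S)\subseteq V_l,\qquad S\subseteq[r].
\]
Shrink $N$ so that $\sum_S\dim\overline U(S)$ is as small as possible.
Further shrinking then leaves every $\overline U(S)$ unchanged.
We may also assume that all the numbers $\dim U_j^v(S)$ are independent of $v$.
So are the functions $d_J$ and the notion of an $i$-full set.

Let $n'_j$ be the dimensions of $\pi_v\mF$, so that $n'_k=n_k-1$ and
$n'_j=n_j$ otherwise. Let $I=\{i:n_i'\ge2\}$, which contains $l$.
After shrinking $N$, we can find for each $i\in I$ a vector $w_i\in\Omega_i$
that is general for all the decompositions \eqref{eq:family}.
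If $i=k$, this refers to the class of $w_k$ modulo $v$.
We can also require that
\begin{equation}\label{eq:wl}
w_l\notin\overline U(S)\quad\text{whenever}\quad\overline U(S)\ne V_l.
\end{equation}
Indeed, $\Omega_i$ is not thin, and it remains so if we delete the vectors
that violate \eqref{eq:wl}. Hence it contains $2^rn_i$ admissible vectors,
any $n_i$ of which are linearly independent.
For a given $v$, the vectors that are not general lie in at most $2^r$ proper
subspaces of $V_i$. So one of the chosen vectors is general for $v$,
and one of them is general for infinitely many $v$.

For each $i\in I$, fix a rank decomposition of $\pi_{w_i}\mF$.
Reducing it modulo $v$ in mode $k$ gives
\begin{equation}\label{eq:Y}
\pi_{w_i}\pi_v\mF=\sum_s\mY_s^{i,v}.
\end{equation}
This sum has at most $r$ terms, and its factors in the modes $j\ne k$
do not depend on $v$. Apply Lemma~\ref{lem:alt} to \eqref{eq:family} and $w_i$.
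There are two cases.
\begin{itemize}
\item \emph{Type I:} $\rank\pi_{w_i}\pi_v\mF<r$.
Let $A_i$ be the set given by Lemma~\ref{lem:alt}(a).
\item \emph{Type II:} $\rank\pi_{w_i}\pi_v\mF=r$.
Then \eqref{eq:Y} is a rank decomposition. Let $(A_i,B_i)$ be the irreducible
piece in Lemma~\ref{lem:alt}(b) with $t\in A_i$.
\end{itemize}
Shrink $N$ so that the types and the sets $A_i,B_i$ do not depend on $v$.
Let $d_i'$ be the function \eqref{eq:dprime} for $w_i$.
In type II, the two sides of $(A_i,B_i)$ have the same span in mode $l$.
Consequently,
\begin{equation}\label{eq:const}
\begin{aligned}
&U_l^v(A_i)&&\text{is independent of $v$ if $i\ne l$ has type II},\\
&U_l^v(A_l)+\bbF w_l&&\text{is independent of $v$ if $l$ has type II}.
\end{aligned}
\end{equation}

\smallskip\noindent
\emph{Step 3: an exchange argument.}
Let $i$ have type II. We claim that no set $Q$ with $t\in Q\subseteq A_i$
satisfies all of the following:
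\begin{itemize}
\item[(E1)] $Q$ is not $i$-full;
\item[(E2)] $d_i'(A_i)-d_i'(Q)=2|A_i\setminus Q|$;
\item[(E3)] $U_l^v(Q)=U_l^v(A_i)$, and this space is independent of $v$.
\end{itemize}
Suppose $Q$ does. By (E2) and Corollary~\ref{cor:key}(b),
Theorem~\ref{thm:key} gives
\[
\pi_{w_i}\mX^v(Q)=\sum_{s\in B_0}P\,\mY_s^{i,v},\qquad|B_0|=|Q|.
\]
Shrink $N$ so that $B_0$ and the sets $S_1,\ldots,S_m$ defining $P$
do not depend on $v$. By (E1), the map $\pi_{w_i}$ is injective on $U_i^v(Q)$.
Applying its inverse in mode $i$ gives a new decomposition of $\mX^v(Q)$
with $|Q|$ terms. They are nonzero, since $\mX^v(Q)$ has rank $|Q|$.
Substitute them into \eqref{eq:family}, using one bijection $B_0\to Q$
for all $v$.

Let $j<l$ and $j\ne k$. All the old factors in mode $j$ are fixed.
The $j$th factors in \eqref{eq:Y} are also independent of $v$.
Hence so are $P_j$ and, if $j=i$, the inverse just used.
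All pairs in mode $j$ therefore remain fixed.

In mode $l$, condition (E3) and the equality of the factor spans show that $P_l$
is the identity. If $i\ne l$, the new $l$th factors are those of the
$\mY_s^{i,v}$. If $i=l$, they are the preimages of those factors in
$U_l^v(Q)$, which is independent of $v$.
So all pairs $(s,l)$ with $s\in Q$ are now fixed, including $(t,l)$.
The terms outside $Q$ have not changed.
Thus $f_l$ has increased, contrary to Step~1. This proves the claim.

\smallskip\noindent
\emph{Step 4: counting dimensions.}
Take $J=[m]\setminus\{l\}$, and the weights $c_t=3$ and $c_s=2$ for $s\ne t$.
We establish three facts.

First, every $A_i$ is a cluster for $(J,c)$.
For $\emptyset\ne Q\subseteq A_i$, we always have
$d_J(A_i)-d_J(Q)\le d(A_i)-d(Q)$, which settles type I. In type II,
\[
d_J(A_i)-d_J(Q)\le d(A_i)-d(Q)\le d_i'(A_i)-d_i'(Q)+1\le2|A_i\setminus Q|+1.
\]
If $t\notin Q$, the last number is $c(A_i\setminus Q)$.
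If $t\in Q$, we must exclude equality throughout.
Equality in the first place gives $U_l^v(Q)=U_l^v(A_i)$.
Equality in the second says that $A_i$ is $i$-full and $Q$ is not.
Together these force $i\ne l$, so (E1) and (E3) hold by \eqref{eq:const}.
Equality in the third place is (E2). This contradicts Step~3.

Second, $A_i$ is $i$-full for each $i\in I\setminus\{l\}$.
In type I, this is part of Lemma~\ref{lem:alt}(a).
In type II, the set $Q=A_i$ would otherwise satisfy (E1)--(E3).

Third,
\begin{equation}\label{eq:Al}
d_J(A_l)+n_l-1\le c(A_l)-2.
\end{equation}
If $l$ has type I, the left side is $d(A_l)$, which is at most $2|A_l|-2$.
Let $l$ have type II, and put $W=U_l^v(A_l)+\bbF w_l$. By \eqref{eq:const},
\[
U_l^v(A_l)\subseteq\overline U(A_l)\subseteq W.
\]
If $W\ne V_l$, then $w_l\notin\overline U(A_l)$ by \eqref{eq:wl}, and so
$U_l^v(A_l)=\overline U(A_l)$. In that case $Q=A_l$ satisfies (E1)--(E3),
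which is impossible. Hence $W=V_l$. The left side of \eqref{eq:Al} is then
$d_l'(A_l)+1$, which is at most $2|A_l|-1=c(A_l)-2$.

Let $C_1,\ldots,C_q$ be the maximal clusters, with $A_l\subseteq C_1$.
The definition of a cluster and \eqref{eq:Al} give
\[
d_J(C_1)+n_l-1\le c(C_1)-2,\qquad d_J(C_a)\le c(C_a)\quad(a\ge2).
\]
For each $i\in I\setminus\{l\}$, some $C_a$ contains $A_i$ and so is $i$-full.
By Lemma~\ref{lem:cluster},
\[
\sum_{j=1}^m(n_j'-1)\le n_l-1+\sum_{a=1}^qd_J(C_a)\le c([r])-2=2r-1.
\]
So $\mF$ has size at most $2r$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Compressions do not raise the rank. Conversely, let $\rank\mF>r$.
If the size exceeds $2r$, then some $\Omega_i$ is thin by
Proposition~\ref{prop:step}. For $w\in V_i$ outside a thin set,
the tensor $\pi_w\mF$ has smaller size and rank greater than $r$.
Repeat this until the size is at most $2r$.
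The generic statement follows from Lemma~\ref{lem:generic}.
\end{proof}

The first rows of a generic square matrix form a generic matrix.
So the theorem can be stated for leading subtensors.

\begin{cor}
Let $\mG$ be obtained from a complex tensor $\mF$ by a generic change of basis
in each mode. Then $\rank\mF\le r$ if and only if
\[
\rank\mG_{1:p_1,\ldots,1:p_m}\le r
\quad\text{for all $p$ with $1\le p_j\le n_j$ and }\sum_j(p_j-1)\le2r.
\]
\end{cor}

The change of basis is needed. A diagonal tensor with $r+1$ nonzero entries,
of dimension $(r+1)\times\cdots\times(r+1)$, has no proper subtensor of rank $r+1$.

\section{Examples}\label{sec:ex}

In this section, $e_0,e_1,\ldots$ are standard basis vectors and
$\mE=e_0\otimes\cdots\otimes e_0$.

\begin{exmp}
(The bounds $2r$ and $2r-2$ are sharp.)
Write $r=q_1+\cdots+q_h$ with all $q_a\ge1$.
Let $m=2h$ and $n_{2a-1}=n_{2a}=q_a+1$.
Let $\mE_{a,b}$ be obtained from $\mE$ by putting $e_b$ in the modes $2a-1$ and $2a$.
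Consider the tensor of size $2r$
\[
\mF=\mE+\sum_{a=1}^h\sum_{b=1}^{q_a}\mE_{a,b}.
\]
The flattening that separates odd from even modes has rank $r+1$,
so $\rank\mF=r+1$.
The subsum $\mE+\sum_b\mE_{a,b}$ is the outer product of an identity matrix
of order $q_a+1$ with a rank-$1$ tensor.
Any compression that lowers $n_{2a-1}$ or $n_{2a}$ lowers the rank of this subsum.
Hence all compressions of size less than $2r$ have rank at most $r$.

This shows that Theorem~\ref{thm:test} is sharp, and that
Theorem~\ref{thm:compress}(a) is sharp for rank $r+1$.
The choice $h=1$ gives a matrix.
The choice $h=r$ shows that $2r$ different modes can be needed.
\end{exmp}

\begin{exmp}
(The bound $3r-3$ is sharp.)
Let $r\ge2$, $m=3r-3$ and all $n_j=2$. Divide the modes into $r-1$ triples.
Let $\mE_a$ be obtained from $\mE$ by putting $e_1$ in the modes of the $a$th triple,
and consider
\[
\mF=\mE+\mE_1+\cdots+\mE_{r-1}.
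\]
The flattening that separates one mode of each triple from the rest has rank $r$.
So this is a rank decomposition. Every nonempty set $A$ of its terms has
$d(A)\ge3|A|-3$. An irreducible piece of a relation with another rank decomposition
has $d(A)\le2|A|-2$, by Corollary~\ref{cor:key}(b).
Hence all pieces have $|A|=1$, and the decomposition is unique.

Let $L$ have size less than $3r-3$ and suppose $\rank L\mF=r$.
Some triple, say the $a$th, contains a mode with $p_j=1$.
Then $L(\mE+\mE_a)$ is the outer product of a rank-$2$ matrix with
a rank-$1$ tensor. It has infinitely many rank decompositions, and so does $L\mF$.
Thus $L$ is not faithful.
\end{exmp}

\begin{exmp}\label{ex:W}
(Reshaping to a fixed order is not enough.)
Let $\mW_r$ be the complex tensor of order $r$ that is the sum of the $r$ tensors
obtained from $\mE$ by changing one factor to $e_1$.
It has rank $r$ \cite{BL14}. A reshaping of order $q$ has rank at most $q$,
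because the terms whose factor $e_1$ lies in one group merge into a single term.
For $r\ge4$, no rank decomposition of any cubic reshaping can therefore be split
into a decomposition of $\mW_r$.
The set $K$ in Theorem~\ref{thm:reshape} must have $r$ elements for this tensor.
\end{exmp}

\section{Conclusions}\label{sec:con}

The small cores used by algebraic methods for generic tensors exist for all tensors.
Size $2r$ decides whether the rank is at most $r$. For a tensor of rank $r$,
size $2r-2$ preserves the rank and size $3r-3$ preserves all rank decompositions.
These bounds are sharp and do not depend on the order or the dimensions.

The proofs use exact decompositions, so they give no statement about border rank
or approximation errors. For reshaping, we have not determined the best constant.
By Theorem~\ref{thm:reshape} and Example~\ref{ex:W}, the order needed to preserve
rank $r\ge2$ lies between $r$ and $2r-2$ in the worst case.

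\end{document}
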